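# APPROXIMATION LIMITS FOR MINIMUM ENTROPY SAMPLING FROM GRAPH EXPANSION

Claude

*Autonomous unpublished manuscript*

Minimum entropy sampling asks for $s$ of $n$ jointly Gaussian variables whose covariance matrix has the least log-determinant. Ko, Lee and Queyranne proved it NP-hard. If the condition number is at most $\kappa$, eigenvalue interlacing puts every choice within $s\ln\kappa$ of the optimum. We show that improving this guarantee by any constant factor in polynomial time, with $\kappa$ part of the input, would give a constant-factor approximation for uniform sparsest cut. By a recent theorem of OpenAI, that is NP-hard. We also give polynomial-time algorithms with errors $(s(n-s)/n)\ln\kappa$ and $s\sigma(\kappa)$, where $e^{\sigma(\kappa)}$ is Specht's ratio. Under the Small-Set Expansion Hypothesis, a constant-factor improvement is NP-hard for the first at every fixed $s/n$ (with $\kappa$ unrestricted), and for the second at every fixed $\kappa$ (with $s/n$ unrestricted). Our gap statement for fixed $\kappa$ is equivalent to that hypothesis.

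---

Suppose that a network of $n$ monitoring stations suffers failures, and only $s$ stations keep reporting. To know how much information is sure to survive, we must find the least informative set of $s$ stations. For Gaussian observations with covariance matrix $A$, this means minimizing the *entropy* $\ln\det(A[S])$ over $s$-element sets $S$.

Ko, Lee and Queyranne (1995) classified four problems on principal minors: maximization and minimization, each with and without a cardinality constraint. Unconstrained minimization, $\mathbf P(\min,\cdot)$, is polynomially solvable, and the other three are NP-hard. Much has since been learned about maximization. Nikolov (2015) approximates the maximum entropy within an additive $s$, whatever the condition number. Çivril and Magdon-Ismail (2013) and Ohsaka (2022) show that errors of linear order are unavoidable unless P = NP. Fampa and Lee (2025) survey the area.

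Less is known about constrained minimization, $\mathbf P(\min,\|)$. The original reduction guarantees an entropy gap only of order $n^{-2}$. Khachiyan (1995) proved that it is NP-hard to decide whether some $s$ of $n$ vectors in $\mathbf R^s$ are dependent. That difference of one unit of rank gives an entropy gap of about $\ln\kappa$, against the trivial guarantee of $s\ln\kappa$. The lower bounds of Svitkina and Fleischer (2011) for size-constrained submodular minimization concern value oracles, and do not apply to a given matrix.

The closest earlier work is that of Hardt and Moitra (2013). Assuming the Small-Set Expansion Hypothesis (SSEH), they show that it is hard to find a low-dimensional subspace containing many given points. Gao et al. (2025) adapt their reduction to minimum volume ellipsoids. We know of no sharp approximation threshold for $\mathbf P(\min,\|)$ under any assumption.

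We have three aims. The first is to show that the trivial guarantee is the right one in general. The second is to find what replaces it when either $s/n$ or $\kappa$ is fixed. The third is to determine which assumption the case of fixed $\kappa$ requires.

Section 1 sets out notation and the results that we quote. In Section 2, we represent the cut function of any capacitated graph, deterministically and with small error, by the ranks of a set of integer vectors. This lets us start from sparsest cut at an arbitrary scale of expansion. It also removes SSEH from the lower bound of Hardt and Moitra, when the dimension of the subspace is part of the input. Section 3 treats fixed $\kappa$, and Section 4 gives the matching algorithms.

## 1. DEFINITIONS AND NOTATION

Let $N=\{1,\dots,n\}$, and let $A$ be a rational symmetric matrix indexed by $N$. For rational $\kappa>1$, call $A$ *$\kappa$-bounded* if its eigenvalues lie in $[1,\kappa]$. Write $A[S]$ for the principal submatrix on $S$, and put $H(S)=\ln\det(A[S])$, with $H(\emptyset)=0$.

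An instance consists of $\kappa$ (in binary), a $\kappa$-bounded $A$, and an integer $0<s<n$. A *design* is an $s$-element subset of $N$. The least entropy of a design is OPT, and the *error* of a design $S$ is $H(S)-\mathrm{OPT}$. Scaling $A$ does not change errors, so only the ratio of the two eigenvalue bounds matters. Forced indices can be removed by a Schur complement, which is again $\kappa$-bounded, so we omit them.

By interlacing, every $A[S]$ is $\kappa$-bounded. For $i\notin S$, the ratio $\det(A[S])/\det(A[S\cup i])$ is a diagonal entry of $A[S\cup i]^{-1}$. Therefore
$$0\le H(S\cup i)-H(S)\le\ln\kappa. \tag{1}$$
In particular, every design has error at most $s\ln\kappa$.

Put $P=(A-I)/(\kappa-1)$ and $\varphi(x)=\ln(1+(\kappa-1)x)$. Then $0\preceq P\preceq I$ and $H(S)=\operatorname{tr}\varphi(P[S])$. Define
$$\sigma(\kappa)=\max_{0\le p\le1}\{\varphi(p)-p\ln\kappa\}=\ln\frac{\kappa-1}{\ln\kappa}+\frac{\ln\kappa}{\kappa-1}-1 .$$
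This is the logarithm of the constant in Specht's (1960) reverse arithmetic-geometric mean inequality. Matrix norms are Frobenius norms, and $X_S$ consists of the columns of $X$ indexed by $S$.

A graph has a vertex set $V$ and a capacity $c_e\ge0$ on each pair $e$ of vertices. Let $c(\partial U)$ be the capacity between $U$ and $V\setminus U$, and write $r(U)=\sum_{v\in U}r_v$ for any vector $r$. *Uniform sparsest cut* asks for a nonempty proper subset $U$ minimizing
$$\Phi(U)=\frac{|V|\,c(\partial U)}{|U|\,|V\setminus U|}.$$
We denote the minimum by $\Phi^*$.

**Fact 1** (OpenAI 2026). *For every fixed $C>1$, it is NP-hard to approximate uniform sparsest cut within a factor $C$ on graphs with nonnegative rational capacities.*

Fact 1 comes from a recent preprint. Our reductions do not depend on it. We use it only to pass from an approximation algorithm for sparsest cut to P = NP.

An instance of $\mathrm{SSE}(\eta,\delta)$ is a symmetric nonnegative rational matrix $W$, indexed by $V$, with unit row sums (a regular weighted graph, loops permitted). Here $k=\delta|V|$ is an integer. Put $w(U)=\sum_{u,v\in U}W_{uv}$. In a YES instance, some $k$-set has $w(U)\ge(1-\eta)k$. In a NO instance, every $k$-set has $w(U)\le\eta k$. **SSEH** (Raghavendra and Steurer 2010) asserts that for every $\eta>0$ there is a $\delta>0$ for which $\mathrm{SSE}(\eta,\delta)$ is NP-hard.

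**Fact 2** (Raghavendra, Steurer and Tulsiani 2012). *Assume SSEH, and fix an integer $q\ge2$ and $\eta>0$. Given a graph with rational capacities bounded by a constant, and a rational probability measure $\mu$ on $V$, it is NP-hard to distinguish these cases.*

*YES: $V$ splits into $q$ sets $V_i$, each of measure $1/q$, with $\sum_i c(\partial V_i)\le\eta$.*

*NO: $c(\partial U)\ge\min\{\mu(U),1-\mu(U)\}-\eta$ for every $U\subseteq V$.*

This is a rescaling of their Theorem 3.5 (see also their Remark 3.4). For small $\xi>0$, their graphs have weighted degrees $\mu$. In the first case, each $V_i$ has boundary at most $2\xi\mu(V_i)$. In the second, each $U$ with $\eta\le\mu(U)\le1/2$ has boundary $\Omega(\sqrt\xi)\mu(U)$. Multiply the edge weights by $\eta/(2\xi)$ and take $\xi$ small.

## 2. COMPLEXITY

In this section, $\kappa$ is part of the input. All reductions are deterministic.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$.*

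i. *Suppose that a polynomial-time algorithm always returns a design with error at most $(1-\varepsilon)s\ln\kappa$. Then uniform sparsest cut can be approximated in polynomial time within a factor depending only on $\varepsilon$. Hence, by Fact 1, P = NP.*

ii. *Assume SSEH, and fix a rational $\delta\in(0,1)$. On instances with $s=\delta n$, it is NP-hard to find a design with error at most $(1-\varepsilon)\dfrac{s(n-s)}{n}\ln\kappa$.*

The proof rests on three lemmata, of which the first is the main one. Flow values are ranks of *generic* matrices, by the theory of gammoids (Ingleton and Piff 1973). We need an explicit matrix that serves for exponentially many sets at once. For this we count zeros of a Wronskian, a device taken from the subspace designs of Guruswami and Kopparty (2016). Chatterjee et al. (2026) use such designs in place of generic matrices for bipartite matching.

**Lemma 1.** *Let a graph on $\nu$ vertices have integer capacities. Let $r_v\ge0$ be integers, and let $N$ be partitioned into sets $N_v$ $(v\in V)$. Put $N_U=\bigcup_{v\in U}N_v$, $\Delta=\nu^2(\nu+1)$, and*
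$$h(S)=\min_{U\subseteq V}\{r(U)+c(\partial U)+|S\setminus N_U|\}.$$
*In time polynomial in $\nu+n+r(V)+\sum_ec_e$, we can construct an integer matrix $X$, with between $r(V)$ and $r(V)+\Delta$ rows, such that*
$$|\operatorname{rank}X_S-h(S)|\le\Delta\qquad\text{for all }S\subseteq N .$$

**Proof.** Put $d_v=\sum_{e\ni v}c_e$ and $m=2\sum_ec_e+r(V)+1$. Let $\mathcal P$ be the $\nu m$-dimensional space of tuples $f=(f_v)_{v\in V}$ of real polynomials of degree less than $m$. Choose distinct positive integers $\alpha_e,\beta_v,\gamma_v$, all at most $\omega=\nu^2+2\nu$. Let $F$ be the following family of linear functionals on $\mathcal P$:

- for each pair $e=\{u,v\}$, the first $2c_e$ Taylor coefficients of $f_u-f_v$ at $\alpha_e$;
- for each $v$, the first $m-d_v-r_v$ Taylor coefficients of $f_v$ at $\beta_v$.

Thus $|F|=\nu m-r(V)$. For a nonnegative integer vector $y$, let $J(y)$ consist of the first $y_v$ Taylor coefficients of $f_v$ at $\gamma_v$, for each $v$.

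*Step 1.* We claim that if
$$y(U)+c(\partial U)\ge r(U)\quad\text{for all }U\subseteq V, \tag{2}$$
then $F\cup J(y+\nu(\nu+1)\mathbf 1)$ has rank $\nu m$.

Suppose instead that these functionals all vanish on some $f\ne0$. Let $U=\{v:f_v\ne0\}$, and let $j$ be the number of distinct polynomials $f_v$ with $v\in U$. Their span has dimension $k\le j$. The Wronskian $\Omega$ of a basis of the span is a nonzero polynomial of degree at most $k(m-1)<jm$.

If a nonzero member of the span vanishes to order $a$ at a point, then $\Omega$ vanishes there to order at least $a-k+1\ge a-\nu$. To see this, take that member as one of the basis elements. We apply this at $\alpha_e$ for each $e=\{u,v\}$ with $f_u\ne f_v$, and at $\beta_v$ and $\gamma_v$ for each $v\in U$. There are at most $(\nu+1)|U|$ such points, so the extra orders at the $\gamma_v$ pay for the loss of $\nu$ per point.

Let $c_0$ be the total capacity of the pairs $\{u,v\}\subseteq U$ with $f_u=f_v$. Twice the capacity of the pairs meeting $U$ is $d(U)+c(\partial U)$. Hence, using (2),
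$$jm>\deg\Omega\ge d(U)+c(\partial U)-2c_0+\sum_{v\in U}(m-d_v-r_v+y_v)\ge m|U|-2c_0 .$$
If $j=|U|$, then $c_0=0$. If $j<|U|$, then $m|U|-2c_0\ge jm$, because $m>2c_0$. Both cases are contradictory, and the claim follows.

*Step 2.* Given $S$, put $y_v=|S\cap N_v|$. Add to the graph a source, joined to each $v$ with capacity $r_v$, and a sink, joined from each $v$ with capacity $y_v$. The minimum cut has value $h(S)$. Take an integer maximum flow, and let $a_v$ be its value on the arc from the source to $v$.

Flow conservation gives $a(U)\le y(U)+c(\partial U)$, so $y'=y+r-a$ satisfies (2). Also $y'\ge y$ and $y'(V)-y(V)=r(V)-h(S)$. Apply Step 1 to $y'$, and delete the $r(V)-h(S)+\Delta$ surplus functionals. We obtain
$$\operatorname{rank}(F\cup J(y))\ge|F|+h(S)-\Delta . \tag{3}$$
Taking $S=\emptyset$ gives $\operatorname{rank}F\ge|F|-\Delta$.

*Step 3.* Identify the $i$th element of $N_v$ with the functional $f\mapsto f_v(\gamma_v+iz)$, where $z>0$ is chosen below. The functionals in $S\cap N_v$ have the same span as their successive divided differences, of orders $0,\dots,y_v-1$.

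Write $F$ and these divided differences as the rows of a matrix, using the monomial basis of $\mathcal P$. The $j$th divided difference of $x^b$ is the complete homogeneous symmetric polynomial of degree $b-j$ in the nodes. So the entries are integer polynomials in $z$, and at $z=0$ we recover the matrix of $F\cup J(y)$.

The absolute values of the coefficients of any entry sum to at most $B=(\omega+n+1)^m$. For any minor they sum to at most $R=(\nu mB)^{\nu m}$. Choose $z=1/(2R)$, which has polynomial length and does not depend on $S$. A minor with a nonzero constant term does not vanish at this $z$. Thus (3) holds with $S$ in place of $J(y)$.

To form $X$, evaluate the functionals in $N$ on a rational basis of the common kernel of $F$, and clear denominators. The number of rows is $\nu m-\operatorname{rank}F$, which lies in the stated range. Moreover,
$$\operatorname{rank}X_S=\operatorname{rank}(F\cup S)-\operatorname{rank}F\ge h(S)-\Delta .$$

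For the reverse inequality, let $F_U$ be the part of $F$ that belongs to vertices and pairs inside $U$. Then $|F_U|=m|U|-r(U)-c(\partial U)$. Since $F_U\subseteq F$, we have $\operatorname{rank}F_U\ge|F_U|-\Delta$. The functionals in $F_U\cup N_U$ involve only $m|U|$ coordinates. By submodularity of rank,
$$\operatorname{rank}X_{N_U}\le\operatorname{rank}(F_U\cup N_U)-\operatorname{rank}F_U\le r(U)+c(\partial U)+\Delta .$$
Each element of $S\setminus N_U$ adds at most one to the rank. Minimizing over $U$ completes the proof. ∎

**Lemma 2.** *Fix $\eta>0$. From an integer matrix $X$ we can compute, in polynomial time, a number $\kappa$ and a $\kappa$-bounded $A$ such that*
$$\operatorname{rank}X_S-\eta|S|\le H(S)/\ln\kappa\le\operatorname{rank}X_S\qquad\text{for all }S.$$

**Proof.** Put $Z=2+\|X\|^2$, $\theta=Z^{\lceil1/\eta\rceil}$, $\kappa=\theta Z$ and $A=I+\theta X^tX$. Then $A$ is $\kappa$-bounded, and exactly $\operatorname{rank}X_S$ eigenvalues of $A[S]$ exceed 1. This gives the upper bound.

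The product of the nonzero eigenvalues of $X_S^tX_S$ is, up to sign, a coefficient of its characteristic polynomial. It is therefore at least 1, and $H(S)\ge\operatorname{rank}X_S\cdot\ln\theta$. Finally, $\ln\theta\ge(1-\eta)\ln\kappa$. ∎

The Cartesian power $G^g$ of a graph $G$ has vertex set $V^g$, with a copy of $G$ on each axis-parallel line. The next observation is standard.

**Lemma 3.** *From a nonempty proper subset $U$ of $V^g$, we can find in polynomial time a cut of $G$ whose value of $\Phi$ is at most that of $U$ in $G^g$.*

**Proof.** The Efron–Stein (1981) inequality, applied to the indicator of $U$, reads
$$\frac{|U|\,|V^g\setminus U|}{|V|^g}\le\sum_{\text{lines }\ell}\frac{|\ell\cap U|\,|\ell\setminus U|}{|V|}.$$
Also, $c(\partial U)$ is the sum of the capacities cut within the lines. So one of the lines that $U$ splits gives the required cut. ∎

**Proof of Theorem 1.** For part i, choose $\eta=2^{-g}<\varepsilon/6$. Let $G$ be an instance of sparsest cut. We may assume that $\Phi^*>0$. Let $U^*$ be the smaller side of an optimal cut, so that $c(\partial U^*)\le\Phi^*|U^*|$.

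We work in $G^g$, which has $\nu$ vertices, say. The set $U_0=(U^*)^g$ has size $k\le\eta\nu$, and $c(\partial U_0)\le g\Phi^*k$. By trying polynomially many possibilities and keeping the best cut found, we may assume that we know $k$, and also a power of two $\lambda$ with $\Phi^*\le\lambda\le2\Phi^*$.

Put $L=2\nu^3/\eta^2$. Apply Lemma 1, and then Lemma 2, with
$$|N_v|=L,\qquad r_v=\eta L,\qquad c'_e=\min\Big\{\Big\lceil\frac{\eta^2Lc_e}{g\lambda}\Big\rceil,\ \nu L\Big\}.$$
These numbers are polynomially bounded. Let $s=kL$. Then $s\le\eta n$, and both $\nu^2$ and $\Delta$ are at most $\eta^2s$. The design $N_{U_0}$ satisfies
$$\operatorname{rank}X_{N_{U_0}}\le\eta s+(\eta^2s+\nu^2)+\Delta\le(\eta+3\eta^2)s. \tag{4}$$

We claim that any set $S$ with
$$h(S)<|S|\le\eta n \tag{5}$$
yields a cut of $G$ with $\Phi\le2g\lambda/\eta^2$. Find $U$ attaining $h(S)$ by a minimum cut computation. From $\eta L|U|+c'(\partial U)+|S\setminus N_U|<|S|$ we get both
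$$c'(\partial U)<|S\cap N_U|\le L|U|\qquad\text{and}\qquad c'(\partial U)<\eta L(\nu-|U|).$$
Thus $U$ is nonempty and proper, and no pair with $c'_e=\nu L$ is cut. It follows that $c(\partial U)<(g\lambda/\eta^2)\min\{|U|,\nu-|U|\}$. Hence $\Phi(U)\le2g\lambda/\eta^2$, and Lemma 3 proves the claim.

By (4), $\mathrm{OPT}\le2\eta s\ln\kappa$. The supposed algorithm therefore returns a design $S$ with $H(S)\le(1-\varepsilon+2\eta)s\ln\kappa$. Lemmata 1 and 2 give $h(S)\le(1-\varepsilon+4\eta)s<s$. So (5) holds, and we obtain a cut within a factor $4g/\eta^2$ of the optimum. This establishes part i.

For part ii, let $q$ be the denominator of $\delta$, and choose $\eta<\varepsilon\delta(1-\delta)/10$. Take a graph on $\nu$ vertices from Fact 2, and put $L=\lceil2q\nu^3/\eta\rceil$. Apply Lemmata 1 and 2 with
$$|N_v|=q\lceil L\mu(v)/q\rceil,\qquad r_v=\delta|N_v|,\qquad c'_e=\lceil Lc_e\rceil,$$
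and let $s=\delta n$. Each of $q\nu$, $\nu^2$ and $\Delta$ is at most $\eta L\le\eta n$. For every $U$, we have $0\le|N_U|-L\mu(U)\le\eta L$.

In the YES case, let $U$ be a union of $\delta q$ of the sets $V_i$. Both $|N_U|$ and $s$ lie in $[\delta L,\delta L+\eta L]$, so some design has $|S\setminus N_U|\le\eta n$. Also $r(U)\le(\delta^2+\eta)n$ and $c'(\partial U)\le2\eta n$. Hence
$$\mathrm{OPT}\le(\delta^2+5\eta)\,n\ln\kappa .$$

In the NO case, $c'(\partial U)\ge\min\{|N_U|,n-|N_U|\}-2\eta n$ for every $U$. For every design $S$,
$$|N_U|+|S\setminus N_U|\ge s\qquad\text{and}\qquad r(U)+n-|N_U|\ge s .$$
Thus $h(S)\ge s-2\eta n$, and
$$\mathrm{OPT}\ge(\delta-4\eta)\,n\ln\kappa .$$

The two bounds differ by $(\delta(1-\delta)-9\eta)n\ln\kappa$. This exceeds the permitted error by more than $\eta n\ln\kappa$, so such a design distinguishes the cases. ∎

Hardt and Moitra recover a $d$-dimensional subspace of $\mathbf R^D$, under a general-position condition, when it contains more than a fraction $d/D$ of the given points. They show under SSEH that this fraction cannot be lowered by a constant factor. With $d$ as part of the input, Fact 1 suffices.

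**Corollary.** *Fix $\varepsilon\in(0,1)$. We are given a list of points in $\mathbf Q^D$ and an integer $d$, with the promise that some $d$-dimensional subspace contains at least a fraction $(1-\varepsilon)d/D$ of the points. Suppose that we can find, in polynomial time, a $d$-dimensional subspace containing at least a fraction $\varepsilon d/D$. Then the conclusions of Theorem 1(i) hold.*

**Proof.** Use the columns of $X$ from part i, with $d=(\eta+3\eta^2)s$. Here $\eta n\le D\le2\eta n$. By (4), the promise holds, since $s/n\ge(1-3\eta)d/D$. The subspace returned contains at least $\varepsilon d/(2\eta)>2d$ columns. Any $2d$ of them form a set $S$ with $h(S)\le d+\Delta<2d\le s\le\eta n$. This is (5). ∎

## 3. A FIXED CONDITION NUMBER

The matrices of Section 2 are badly conditioned. We now fix a rational $\kappa>1$ and a dyadic rational $p\in(0,1)$. Let $\mathrm{GAP}(\varepsilon,\delta)$ be the problem of distinguishing, for $\kappa$-bounded $A$ and $s=\delta n$, between
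$$\text{YES: }\ \mathrm{OPT}\le(p\ln\kappa+\varepsilon)s\qquad\text{and}\qquad\text{NO: }\ \mathrm{OPT}\ge(\varphi(p)-\varepsilon)s .$$

**Theorem 2.**

i. *Assume SSEH. For every $\varepsilon>0$ there is a $\delta>0$ for which $\mathrm{GAP}(\varepsilon,\delta)$ is NP-hard, even if $A$ has constant diagonal and only the eigenvalues $1$ and $\kappa$.*

ii. *Conversely, if for every $\varepsilon>0$ there is a $\delta>0$ for which $\mathrm{GAP}(\varepsilon,\delta)$ is NP-hard, then SSEH holds.*

iii. *Assume SSEH. For every $\varepsilon\in(0,\sigma(\kappa))$, it is NP-hard to find a design with error at most $(\sigma(\kappa)-\varepsilon)s$.*

We need two further lemmata. Put $c_1=(\kappa-1)^2/(2\kappa^2)$ and $c_2=(\kappa-1)^2/2$.

**Lemma 4.** *For every design $S$, the matrix $M=P[S]$ satisfies*
$$c_1\operatorname{tr}(M-M^2)\le H(S)-\ln\kappa\cdot\operatorname{tr}M\le c_2\operatorname{tr}(M-M^2), \tag{6}$$
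$$c_1\|M-pI\|^2\le s\varphi(p)+\varphi'(p)(\operatorname{tr}M-ps)-H(S)\le c_2\|M-pI\|^2. \tag{7}$$

**Proof.** On $[0,1]$ we have $c_1\le-\varphi''/2\le c_2$. Compare $\varphi$ with its chord over $[0,1]$ and with its tangent at $p$, and sum over the eigenvalues of $M$. ∎

The next construction attaches Hadamard blocks to an incidence structure, an idea borrowed from the Steiner frames of Fickus, Mixon and Tremain (2012). Here the incidence structure must follow a given graph without creating new nonexpanding sets. Let $q$ be the denominator of $p$.

**Lemma 5.** *Fix $\eta,\delta\in(0,1)$. From an instance of $\mathrm{SSE}(\eta,\delta)$ with $k\ge2$, we can construct in polynomial time a rational orthogonal projection $P$, with all diagonal entries $p$, such that $s=\delta n$ is an integer and the following hold.*

*In the YES case, some design has $\operatorname{tr}(P[S]-P[S]^2)\le\eta s$.*

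*In the NO case, every design has $\|P[S]-pI\|^2\le101q^2\eta^{1/3}s$.*

**Proof.** Let $\nu=|V|$, and let $d$ be the least power of two with $d\ge\nu/\eta$. Round the off-diagonal entries of $W$ down to multiples of $1/d$, and move the remainders to the diagonal. Each $w(U)$ increases by between $0$ and $\eta|U|$. So the YES condition survives, and the NO condition holds with $2\eta$. Now $W$ is the random walk on a $d$-regular multigraph. Inner products of functions on $V$ will be averages.

A *star* is a tuple $t=(u;a_1,\dots,a_q)\in V\times\{1,\dots,d\}^q$. Let $v_i(t)$ be the $a_i$th neighbor of $u$. For each $i$ and $v$, exactly $d^q$ stars have $v_i(t)=v$. For $i\ne j$ and functions $y,y'$ on $V$, the average of $y(v_i(t))\,y'(v_j(t))$ over all stars is $\langle Wy,Wy'\rangle$.

Let $K$ be the smallest field of characteristic two whose order $\ell$ is at least $\nu d^q$. Then $\ell\ge\max\{q,1/\eta\}$. Label the stars by distinct elements of $K$, and choose distinct $\alpha_1,\dots,\alpha_q\in K$.

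A *point* is a triple $(i,v,x)\in\{1,\dots,q\}\times V\times K^3$. A *line* is specified by a star $t$, elements $z_1,z_2\in K$, and $x\in K^3$. Its $q$ points are
$$\pi_i=(i,\ v_i(t),\ x+\alpha_i\zeta),\qquad\text{where }\zeta=(z_1,\ z_2,\ z_1z_2+t).$$
Each point lies on $D=d^q\ell^2$ lines, and $D$ is a power of two. Two points of a line determine $\zeta$, and then $z_1,z_2,t$ and $x$. Hence two points share at most one line.

Let $N$ be the set of incident point-line pairs. There are $n/q$ lines. Let $Q$ be the orthogonal projection onto $pq$ columns of a Hadamard matrix of order $q$. Its diagonal entries are $p$, and $\sum_{i\ne j}Q_{ij}^2=qp(1-p)$. Let $P_0$ have one diagonal block $Q$ for each line. Let $B$ have one diagonal block for each point, equal to a Hadamard matrix of order $D$. Then
$$P=BP_0B^t/D$$
is a rational orthogonal projection.

The block of $P_0$ at a point is $pI$, and so is the block of $P$. Between the $i$th and $j$th points of a line, the block of $P_0$ has one entry $Q_{ij}$ and zeros elsewhere. So all entries of that block of $P$ are $\pm Q_{ij}/D$. All other blocks vanish.

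For a design $S$, let $y(\pi)$ be the fraction of the $D$ indices at $\pi$ that belong to $S$. Let $E_{ij}$ be the average of $y(\pi_i)y(\pi_j)$ over all lines. Then
$$\|P[S]-pI\|^2=\frac nq\sum_{i\ne j}Q_{ij}^2E_{ij}. \tag{8}$$

In the YES case, let $U$ be the promised $k$-set, and let $S$ contain all indices at points $(i,v,x)$ with $v\in U$. By Cauchy–Schwarz,
$$E_{ij}=\|W1_U\|^2\ge\langle1_U,W1_U\rangle^2/\delta\ge(1-2\eta)\delta .$$
Hence, by (8),
$$\operatorname{tr}(P[S]-P[S]^2)=p(1-p)s-\|P[S]-pI\|^2\le2\eta p(1-p)s\le\eta s .$$

In the NO case, let $S$ be any design. Let $\bar y_i(v)$ be the average of $y(i,v,x)$ over $x$. Each $\bar y_i$ has mean at most $q\delta$.

Fix a star $t$ and $i\ne j$, and expand $y(i,v_i(t),\cdot)$ and $y(j,v_j(t),\cdot)$ in additive characters of $K^3$. At $(\alpha_i+\alpha_j)\zeta$, a nontrivial character equals
$$\pm(-1)^{\operatorname{Tr}(az_1+bz_2+cz_1z_2)},\qquad (a,b,c)\ne0,$$
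with a sign independent of $z_1,z_2$. Its average over $z_1,z_2$ is $0$ if $c=0$. If $c\ne0$, only $z_1=b/c$ contributes, and the average is $\pm1/\ell$. Parseval's identity, followed by averaging over $t$, gives
$$E_{ij}\le\langle W\bar y_i,W\bar y_j\rangle+q\delta/\ell. \tag{9}$$

Put $\tau=\eta^{1/3}$ and $g=W\bar y_i$. Let $R$ be the set of vertices at which $\bar y_i$ or $g$ exceeds $\tau$. Both functions take values in $[0,1]$ and have mean at most $q\delta$. Therefore $|R|\le2qk/\tau$, and
$$\|W\bar y_i\|^2=\langle\bar y_i,Wg\rangle\le w(R)/\nu+2\tau q\delta .$$
Split $R$ into at most $3|R|/k+1\le7q/\tau$ parts of size at most $k/2$. Any two parts lie in a common $k$-set, so $w(R)\le(7q/\tau)^2\cdot2\eta k=98q^2\tau k$. Thus $\|W\bar y_i\|^2\le100q^2\tau\delta$. Now (9) gives $E_{ij}\le101q^2\tau\delta$, and (8) finishes the proof. ∎

**Proof of Theorem 2.** For part i, choose $\eta$ with $101c_2q^2\eta^{1/3}\le\varepsilon$, and take $\delta$ from SSEH. Instances with $k=1$ have bounded size and can be ignored. Put $A=I+(\kappa-1)P$, with $P$ from Lemma 5. Every design has $\operatorname{tr}P[S]=ps$. The upper bounds in (6) and (7) now give the YES and NO conditions, respectively.

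For part iii, choose a dyadic $p$ with $\varphi(p)-p\ln\kappa>\sigma(\kappa)-\varepsilon/4$, and apply part i with $\varepsilon/4$.

For part ii, fix $\eta>0$. We choose a sufficiently small rational $\tau>0$, put $\varepsilon=\tau^6$, and reduce $\mathrm{GAP}(\varepsilon,\delta)$ to $\mathrm{SSE}(\eta,\delta/b)$, where $b=\lceil2/\eta\rceil+1$. Implied constants depend only on $\kappa$ and $p$. By (7), in a NO instance every design satisfies
$$c_1\|P[S]-pI\|^2\le\varepsilon s+\varphi'(p)(\operatorname{tr}P[S]-ps). \tag{10}$$

Let $S_0$ index the $s$ least diagonal entries of $P$. If $\operatorname{tr}P[S_0]>(p+\tau^5)s$, then (6) excludes the YES case. Otherwise, if $\sum_{i\in S_0}|P_{ii}-p|>\tau^2s$, then (10) and Cauchy–Schwarz exclude the NO case. In these two situations we output a fixed NO instance (all entries equal) or a fixed YES instance (the identity), respectively. So assume that
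$$\sum_{i\in S_0}|P_{ii}-p|\le\tau^2s. \tag{11}$$

Let $R=\{i:|P_{ii}-p|\le\tau\}$, and enlarge $N$ to a set of $bn$ vertices. For distinct $i,j\in R$, put
$$W^0_{ij}=\frac{P_{ij}^2}{p(1-p)+\tau},$$
and let all other entries be zero. Since $P^2\preceq P$, we have $\sum_{j\ne i}P_{ij}^2\le P_{ii}(1-P_{ii})$. So the row sums of $W^0$ are at most 1. Let $\rho$ be the vector of their deficits from 1, and output
$$W=W^0+\rho\rho^t\Big/\sum_i\rho_i .$$
Here $k=s$. As $\sum_i\rho_i\ge2n/\eta$, the second term adds at most $\eta s/2$ to $w(U)$ for any $s$-set $U$.

Suppose that the instance is NO, and let $|U|=s$. Extend $U\cap R$ to a design $S$, using elements of $S_0$. By (11), $\operatorname{tr}P[S]\le(p+2\tau)s$. By (10), $w(U)\le O(\tau)s+\eta s/2\le\eta s$.

Suppose that the instance is YES, and let $S$ be optimal. By (11), $\operatorname{tr}P[S]\ge\operatorname{tr}P[S_0]\ge(p-\tau^2)s$. Hence (6) gives
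$$\operatorname{tr}P[S]\le(p+O(\varepsilon))s\qquad\text{and}\qquad\operatorname{tr}(P[S]-P[S]^2)=O(\tau^2)s .$$
The sum of $\max\{p-P_{ii},0\}$ over $S$ is at most its sum over $S_0$. Therefore $\sum_{i\in S}|P_{ii}-p|=O(\tau^2)s$, and $|S\setminus R|=O(\tau)s$. Furthermore,
$$\sum_{i,j\in S,\ i\ne j}P_{ij}^2=\sum_{i\in S}P_{ii}(1-P_{ii})-\operatorname{tr}(P[S]-P[S]^2)\ge(p(1-p)-O(\tau^2))s .$$
Discarding an index outside $R$ lowers the left side by at most $1/2$. So $w(S)\ge(1-O(\tau))s\ge(1-\eta)s$. ∎

## 4. THE ALGORITHMS

Two simple methods attain the thresholds of Theorems 1 and 2. The first uses parametric submodular minimization, which Nagano, Kawahara and Aihara (2011), among others, have applied to size constraints. The second only sorts the diagonal, and its analysis amounts to Specht's inequality.

**Proposition.** *For $\kappa$-bounded $A$, we can find in polynomial time a design with error at most*
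$$\min\Big\{\frac{s(n-s)}{n}\ln\kappa,\ \ s\,\sigma(\kappa)\Big\}.$$

**Proof.** For rational $\theta>0$, solving $\mathbf P(\min,\cdot)$ for $A/\theta$ minimizes $H(S)-|S|\ln\theta$ over all $S\subseteq N$. This takes polynomial time, by Theorem 1(i) of Ko, Lee and Queyranne. By (1), the minimizer is $\emptyset$ at $\theta=1/2$ and $N$ at $\theta=2\kappa$.

The minimum is piecewise linear in $\ln\theta$. At each breakpoint, $\theta$ is a $j$th root, $j\le n$, of a ratio of principal minors. Raising two such roots to a common power shows that, if distinct, they differ by at least $2^{-L}$, with $L$ polynomial in the input size. So bisection isolates a single breakpoint $\lambda=\ln\theta$, and gives two minimizers $S_1,S_2$ of $H(S)-\lambda|S|$ with $|S_1|\le s<|S_2|$.

Since $H$ is submodular, $S_1\cap S_2$ and $S_1\cup S_2$ are minimizers too. We may therefore assume that $S_1\subset S_2$. Put $a=s-|S_1|$ and $b=|S_2|-s$. Then
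$$\mathrm{OPT}\ge H(S_1)+\lambda a\qquad\text{and}\qquad H(S_2)=H(S_1)+\lambda(a+b).$$
By (1), any design $S$ with $S_1\subseteq S\subseteq S_2$ satisfies
$$H(S)-H(S_1)\le\min\{a\ln\kappa,\ \lambda(a+b)\}\le\frac{ab}{a+b}\ln\kappa+\lambda a .$$
The last step averages the two terms with weights $b/(a+b)$ and $a/(a+b)$. As $a\le s$ and $b\le n-s$, the error is at most $(s(n-s)/n)\ln\kappa$.

Next, let $S_0$ index the $s$ least diagonal entries of $P$, and let $p$ be their mean. By concavity, $H(S_0)\le s\varphi(p)$. By (6), $\mathrm{OPT}\ge ps\ln\kappa$. So $S_0$ has error at most $s\sigma(\kappa)$. We return the better of the two designs. ∎

## 5. REMARKS

Ko, Lee and Queyranne note that their branch-and-bound method adapts to $\mathbf P(\min,\|)$. The corresponding eigenvalue bound is the sum of the logarithms of the $s$ least eigenvalues, and it lies within $s\ln\kappa$ of OPT. The proof of Theorem 1(i) limits such bounds as well as designs. Suppose that a polynomial-time lower bound were always within $(1-\varepsilon)s\ln\kappa$ of OPT. Take the least trial value $\lambda$ for which some $k$ gives a bound of at most $2\eta s\ln\kappa$. Then $\lambda/2\le\Phi^*\le2g\lambda/\eta^2$, so we would know the value of the sparsest cut within a constant factor.

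Three questions remain open here. In Theorem 1, $\kappa$ has polynomially many digits, and we do not know whether part i holds with $\kappa$ polynomial in $n$. Part ii uses SSEH because Fact 1, as quoted, does not control the size of the sparse side of the cut, and it would be good to remove that assumption. Finally, we have not determined the threshold when $s/n$ and $\kappa$ are both fixed.
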